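# Finite-Time Breakdown of the Neural ODE Limit of Deep Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep residual network initialized with the same weights in every layer stays close to a neural ordinary differential equation (ODE) during training, provided that the gradient of each layer is clipped. At any fixed depth, however, gradient flow exists for all times without clipping. In this article, we ask whether the ODE structure survives as well. It does when the residual block grows at most quadratically in its weights, and we prove that the exponent two is sharp. For a softmax attention head with a zero-initialized gate, of any width and on an open set of data, the infinite-depth weights blow up at a finite training time. For a single sample, we also determine what happens next. The limiting loss drops discontinuously to zero at the blow-up time, after which the last layer alone moves the hidden state by an amount that does not vanish with the depth. The same can happen for perceptron blocks with three layers.

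## 1 Introduction

Residual networks (He et al., 2016) are often studied through their continuous-depth counterparts, neural ODEs (Chen et al., 2018). The network with block $f$ and weights $Z_1,\dots,Z_L$,

$$h_k=h_{k-1}+\frac1L f(h_{k-1},Z_k),\qquad k\in\{1,\dots,L\},\tag{1}$$

is an Euler scheme for

$$\frac{dH}{ds}(s)=f(H(s),\mathcal Z(s)),\qquad s\in[0,1],\tag{2}$$

as long as the $Z_k$ sample a regular function $\mathcal Z$. Marion et al. (2024) proved that training preserves this structure up to any finite time, starting for instance from weight-tied layers. Their theorem covers a large class of blocks, including deep perceptrons and Lipschitz versions of attention. It assumes that the gradient of each layer is clipped, which they regard as a technical device against blow-up.

This assumption deserves a closer look. The loss is nonnegative, so the unclipped gradient flow of a network of fixed depth never diverges in finite time. The mean square of the weights over the layers is even bounded uniformly in $L$. What clipping excludes is therefore a specific event: a vanishing fraction of initially identical layers breaks away from the others, within a time that does not depend on $L$. Can this event occur? If so, what does the network become afterwards?

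**Contributions.** The unclipped flow has a neural ODE limit exactly up to a time $T^*\in(0,\infty]$, and $T^*=\infty$ for blocks of quadratic growth, such as two-layer perceptrons (Section 4.1). Our first main result (Section 4.2) is that $T^*<\infty$ for a gated attention head, for any width and any number of samples. Hence clipping cannot be removed from the general theorem of Marion et al. Our second main result follows the training through the singularity, for one sample. The limiting loss stays above a positive constant before $T^*$ and equals zero after $T^*$, when the hidden state has a jump at the last layer. Finally, Section 4.3 gives perceptron examples, as well as examples with any growth exponent larger than two.

## 2 Related work

**Deep residual networks and neural ODEs.** Sander et al. (2022) obtain an ODE limit for trained linear networks, and Marion et al. (2024) treat nonlinear ones. The latter dispense with clipping under a Polyak-Łojasiewicz condition. With independent layers, the limit is a mean ODE (Chizat, 2025). For two-layer blocks and finitely many gradient steps, the clipping used there has been weakened by Gibson and Reisinger (2026b) and removed by Chaintron et al. (2026).

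**Well-posedness of training at infinite depth.** Global existence is known for mean-field residual networks under quadratic growth conditions (Ding et al., 2022; Barboni et al., 2024), and for certain mean-field Transformers (Gao et al., 2024; Barboni et al., 2026). Our Theorem 2 adapts the second-moment argument of this literature and serves as a baseline. Gibson and Reisinger (2026a) point out that attention violates the usual growth condition, and they obtain uniform bounds for AdamW. On the negative side, Zhang and Hayou (2026) show that a second moment over the random initialization can diverge with depth after one unclipped step. We know of no earlier example of a finite-time singularity of infinite-depth gradient flow from a bounded initialization, nor of a description of training beyond one.

**Homogeneity and monotonicity.** Our proofs borrow three classical tools: the balance of norms in homogeneous models (Du et al., 2018), the monotonicity of the normalized margin (Lyu and Li, 2020), and the Kamke comparison argument for cooperative ODEs (Smith, 1995).

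## 3 Definitions and notation

**Residual network.** As in Marion et al. (2024, Section 4.3), a *block* is a $\mathcal C^2$ function $f:\mathbb R^q\times\mathbb R^p\to\mathbb R^q$ such that $f(0,\cdot)\equiv0$ and $f(\cdot,z)$ is Lipschitz, uniformly for $z$ in compact sets. The network maps an input $\mathbf x$ to $F^L(\mathbf x)=Bh_L$, where $h_0=A\mathbf x$ and (1) holds. A block has *growth of order $r$* if, for some $C>0$,

$$\|\partial_1f(h,z)\|\le C(1+\|z\|)^r,\qquad \|\partial_2f(h,z)\|\le C(1+\|h\|)(1+\|z\|)^{r-1}.$$

**Data and initialization.** The loss is $\ell^L=\frac1n\sum_{i=1}^n\|F^L(\mathbf x_i)-y_i\|^2$. The initialization is weight-tied, that is, $Z_k(0)=z^0$ for all $k$. None of $z^0$, $A(0)$, $B(0)$ depends on $L$.

**Training algorithm.** We consider the unclipped gradient flow

$$\frac{dZ_k}{dt}=-L\frac{\partial\ell^L}{\partial Z_k},\qquad \frac{d(A,B)}{dt}=-\mu\frac{\partial\ell^L}{\partial(A,B)},\tag{3}$$

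where $\mu\in[0,1]$. Marion et al. take $\mu=1$ in their theorems and $\mu=0$ in their synthetic experiments. The dissipation identity for $\ell^L$ and the Cauchy-Schwarz inequality give, for $t'\le t$,

$$\frac1L\sum_{k=1}^L\|Z_k(t)-Z_k(t')\|^2\le(t-t')\,\ell^L(t'),\qquad \|(A,B)(t)-(A,B)(0)\|^2\le\mu t\,\ell^L(0).\tag{4}$$

In particular, (3) has a unique global solution for each $L$. Note also that $\ell^L(0)$ is bounded in $L$.

**Neural ODE limit.** Let $\mathcal Z^L(s,t)=Z_{\lfloor(L-1)s\rfloor+1}(t)$. We say that *the ODE limit holds on $[0,T]$* if the following convergences are uniform in $s\in[0,1]$ and $t\in[0,T]$ as $L\to\infty$:

- the matrices $A(t)$ and $B(t)$ converge;
- $\mathcal Z^L$ converges to a Lipschitz function $\mathcal Z$;
- $h_{\lfloor Ls\rfloor}(t)$ converges to the solution of (2) with weights $\mathcal Z(\cdot,t)$.

We use the following result of Marion et al. (2024, Theorem 4 and Section 4.3). If the right-hand side of the equation for $A$, for $B$, and for each $Z_k$ is composed with a bounded Lipschitz map independent of $k$ and $L$, then the ODE limit holds on every bounded interval.

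## 4 Large-depth limit without clipping

All proofs are deferred to the appendix.

### 4.1 The breakdown time

**Definition 1.** The *breakdown time* $T^*$ is the supremum of the $T\ge0$ such that, along (3), $\sup_L\sup_{t\le T}\max_k\|Z_k(t)\|<\infty$.

**Proposition 1.** *One has $T^*>0$, and the ODE limit holds on $[0,T]$ for every $T<T^*$. If $T^*<\infty$, then $\mathcal Z$ is unbounded on $[0,1]\times[0,T^*)$.*

**Theorem 2.** *If the block has growth of order $2$, then $T^*=\infty$.*

This covers $f(h,(V,W))=V\sigma(Wh)$ for every Lipschitz $\mathcal C^2$ activation with $\sigma(0)=0$. Clipping is thus unnecessary for the main model of Marion et al.

### 4.2 Finite-time breakdown for gated attention

Consider a scalar query token $h$ that attends to two scalar context tokens $\xi=(\xi_1,\xi_2)$. The state is $(h,\xi)\in\mathbb R^3$. The block leaves $\xi$ unchanged, and its first coordinate is

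$$g\,\langle O,V\rangle\,\mathrm{Att}_\xi\big(\langle Q,K\rangle h\big),\qquad \mathrm{Att}_\xi(\omega)=\frac{\xi_1e^{\omega\xi_1}+\xi_2e^{\omega\xi_2}}{e^{\omega\xi_1}+e^{\omega\xi_2}}.\tag{5}$$

The trained weights are $Q,K,V,O\in\mathbb R^m$, with $m\ge1$ arbitrary, and a gate $g\in\mathbb R$. The gate is initialized to zero, as in ReZero (Bachlechner et al., 2021). To make (5) globally Lipschitz in the state, we multiply it by a smooth compactly supported function of $\xi$ that equals one near the data. This cutoff plays no other role.

We take $A(0)=I$ and $B(0)=(1,0,0)$, and from now on $h_k$ denotes the first coordinate of the state. A sample $((x,\xi),y)$ is *admissible* if, at initialization,

$$\xi_1>0>\xi_1+\xi_2,\qquad y<0<x,\qquad \langle O,V\rangle\ne0,\qquad \langle Q,K\rangle x>\omega_\xi:=\frac{\log(|\xi_2|/\xi_1)}{\xi_1-\xi_2}.\tag{6}$$

These conditions are open. The last two hold with positive probability for Gaussian weights. An example is $\xi=(1,-2)$, $x=1$, $y=-1$, and $Q=K=V=O=1$.

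**Theorem 3.** *Consider the block (5) and any finite set of admissible samples. There exists $\mu_0>0$ such that $T^*<\infty$ for every $\mu\in[0,\mu_0]$.*

If $Z$ solves (3) with $\mu>0$, then $\sqrt\mu\,Z(t/\mu)$ solves it with $\mu=1$ for the block $f(h,z/\sqrt\mu)$. For (5), this change only multiplies the logits and the output by constants. Theorem 3 therefore provides a counterexample with $\mu=1$ as well.

The network of depth $L$ keeps training after $T^*$. The next theorem describes its limit.

**Theorem 4.** *Consider the block (5) with one admissible sample and $\mu=0$. Then $T^*<\infty$, and the following statements hold **as $L$ tends to infinity**:*

*(i) For $t<T^*$, $\lim_L\ell^L(t)\ge y^2$. The norm $\|\mathcal Z(s,t)\|$ is nondecreasing in $s$, and $\|\mathcal Z(1,t)\|\to\infty$ as $t\uparrow T^*$.*

*(ii) For $t>T^*$, $\ell^L(t)\to0$.*

*(iii) For $t>T^*$, $\liminf_L\,\big(h_{L-1}(t)-h_L(t)\big)\ge|y|$.*

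*(iv) The function $\mathcal Z(\cdot,t)$ has a limit $\mathcal Z^*$ in $L^2([0,1])$ as $t\uparrow T^*$. For every $t>T^*$, $\mathcal Z^L(\cdot,t)\to\mathcal Z^*$ in $L^2([0,1])$.*

*Moreover, $(T^*-t)\|\mathcal Z(1,t)\|$ stays between two positive constants as $t\uparrow T^*$.*

Every finite network has a continuous loss curve, but the limit curve has a jump of size at least $y^2$. By (iv), the weights are continuous in $L^2$ across the jump and are frozen afterwards. The fit is achieved by a vanishing fraction of the layers, which a description of the weights as a function of $s$ cannot see.

Let us sketch the proof. Since $\mathrm{Att}_\xi(\omega_\xi)=0$, each layer learns to attract the query towards the positive point $\omega_\xi/\langle Q,K\rangle$. The negative label pushes this point towards zero, so $\langle Q,K\rangle$ grows. Contraction damps the gradients of the early layers, and the last layer therefore learns fastest. Its attracting point moves ahead of the others, which keeps the query at a distance from it. The gradient on its outer weights $(g,O,V)$ thus does not die out, and their cubic product blows up. When the last layer becomes stiff enough to overshoot, its Jacobian turns negative. The earlier layers then retrace their own trajectory backwards, which only increases its lead.

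**Remark 1.** Clipping the global norm does not prevent the jump. Multiply (3) by $\min(1,C/v)$, where $v$ is the root mean square of the velocities of the layers. The new flow follows the same curve. By the Cauchy-Schwarz inequality, it reaches the point of time $t$ no later than $t+\sqrt{t\ell^L(0)}/C$. Hence (ii) and (iii) hold for $t>T^*+(x-y)\sqrt{T^*}/C$.

### 4.3 Other architectures and sharpness of the exponent

Let $\sigma_1$ and $\sigma_2$ be smooth activations such that

- $\sigma_1(v)=v$ for $v\ge0$ and $\sigma_1(v)=-\sqrt{-v}$ for $v\le-1$;
- $\sigma_2(v)=v$ for $v\le0$ and $\sigma_2(v)=v-1$ for $v\ge1$.

Both are Lipschitz. Below, $\mu=0$, $A=I$, $B$ reads the first coordinate, and there is one sample, with $y<0<x$.

**Theorem 5.** *In each of the following cases, $T^*<\infty$ and statements (i)–(iv) of Theorem 4 hold.*

*(a) The three-layer block on $\mathbb R^2$ with a shared first layer,*
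$$f(h,z)=w_3\,\sigma_1\big(w_2[\sigma_1(w_1h^{(1)})+\sigma_1(w_1h^{(2)})]\big)\,e_1,$$
*with input $(x,-\xi)$, $\xi>0$, and initially $w_3=0$, $w_2>0$, $w_1>\max(1/\xi,\xi/x^2)$.*

*(b) The scalar four-layer perceptron $f(h,z)=w_4\sigma_2(w_3\sigma_2(w_2\sigma_2(w_1h)))$, with initially $w_4=0$, $w_2<0<w_3$, $w_1x>1$.*

*(c) For any $\varepsilon>0$, the scalar block $f(h,(a,w))=-a\,\phi(w)^{1+\varepsilon}\sigma_2(\phi(w)^\varepsilon h)$, with $z^0=(0,1)$ and $x>1$. Here $\phi$ is smooth, positive, and equal to $|w|$ for $|w|\ge1/2$.*

The block (c) has growth of order $2+2\varepsilon$, so Theorem 2 is sharp.

In cases (b) and (c), every neural ODE preserves the sign of its input, because trajectories cannot cross the fixed point $0$ (see Dupont et al., 2019). With layerwise clipping at any threshold, the limiting loss therefore exceeds $y^2$ at all times. Without clipping, it is zero after $T^*$. In a time independent of its depth, the network outperforms every neural ODE built on the same block.

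## 5 Conclusion

Gradient flow preserves the neural ODE structure of a weight-tied network when the block grows at most quadratically in its weights. Beyond this exponent, it can destroy the structure in finite time, and layerwise clipping then changes what the network learns. Our examples have one moving coordinate, and our description after $T^*$ is limited to one sample. How common the breakdown is in higher embedding dimension remains open.

# Appendix

**Organization of the Appendix.** Section A analyzes a general class of blocks that contains all our examples. Section B deduces the results of the main text.

## A Results for general focusing blocks

**Model.** In this section, there is one sample and $\mu=0$. The block changes only the first coordinate $h$ of the state, which starts at $x>0$ and is read by $B$. The other coordinates are omitted from the notation. The weights split as $z=(a,w)$, with $z^0=(a^0,w^0)$.

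**Definition 2.** The block is *focusing* if there exist $b\ge0$ and functions $\rho,\kappa,S$ with the following properties.

1. $\rho(a)$ is a homogeneous polynomial of degree $\alpha\ge1$, with $\rho(a^0)=0$ and $\nabla\rho(a^0)\ne0$.
2. $\kappa(w)$ is positively homogeneous of degree $\beta>0$ and $\mathcal C^2$ away from $0$, with $\kappa(w^0)x>1$.
3. $S\in\mathcal C^2([1,\infty))$ is concave, with $S(1)=0$, $S'(1)=1$, and $S'>0$. The function $\theta S'(\theta)/S(\theta)$ is nonincreasing on $(1,\infty)$.
4. Let $\Gamma$ be the product of the forward orbits of $\dot a=\nabla\rho(a)$ from $a^0$ and of $\dot w=\nabla\kappa(w)$ from $w^0$. For $z$ in a neighborhood of $\Gamma$ and $\kappa(w)h\ge1$,
$$f(h,z)=-\rho(a)\,\kappa(w)^b\,S(\kappa(w)h).$$

The *exponent* of the block is $\nu=(\alpha+b\beta)/2$.

**The two orbits.** The function $\rho$ has a positive derivative along its orbit, so it is a coordinate on that orbit. We may thus write $\|\nabla\rho\|^2=\Lambda_1(\rho)$, where $\Lambda_1$ is positive and locally Lipschitz. Euler's identity gives, along the orbit, $(\|a\|^2)^{\cdot}=2\alpha\rho$ and $\dot\rho\ge\alpha^2\rho^2/\|a\|^2$. Hence $\|a\|$ and $\rho/\|a\|^\alpha$ are nondecreasing functions of $\rho>0$. Likewise, $\|\nabla\kappa\|^2/\kappa=\Lambda_2(\kappa)$ with $\Lambda_2$ positive and locally Lipschitz, and $\|w\|$ and $\kappa/\|w\|^\beta$ are nondecreasing functions of $\kappa$.

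**Additional notation.** Let $N(\theta)=bS(\theta)+\theta S'(\theta)$, so that $N/S$ is nonincreasing. Concavity gives $S'\le1$ and $(\theta-1)S'(\theta)\le S(\theta)\le\theta-1$. It follows that

$$bS\le N\le(b+1)S+1,\qquad S+N\ge S'(2),\tag{7}$$

where the last bound is checked separately for $\theta\le2$ and $\theta\ge2$. For layer $k$, set

$$\rho_k=\rho(a_k),\quad \kappa_k=\kappa(w_k),\quad \lambda_k=\rho_k\kappa_k^{b+1},\quad \theta_k=\kappa_kh_{k-1},\quad \Phi_k=\kappa_k^bS(\theta_k),$$

$$R_k=1+\frac{\|a_k\|^2}{2\alpha},\quad U_k=\frac{\|w_k\|^2}{2\beta},\quad J_k=\frac{\partial h_k}{\partial h_{k-1}},\quad P_k=J_{k+1}\cdots J_L.$$

From now on, a dot denotes the derivative along the vector field $X=-L\nabla_Zh_L$. If $Z_k\in\Gamma$ and $\theta_k\ge1$, then

$$h_k=h_{k-1}-\frac{\rho_k\Phi_k}L,\qquad J_k=1-\frac{\lambda_kS'(\theta_k)}L,\tag{8}$$

and $\dot a_k=P_k\Phi_k\nabla\rho(a_k)$, $\dot w_k=P_k\rho_k\kappa_k^{b-1}N(\theta_k)\nabla\kappa(w_k)$. The layer therefore moves forward along both orbits when $P_k\ge0$. Moreover,

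$$\dot\rho_k=\Lambda_1(\rho_k)P_k\Phi_k,\qquad \dot\kappa_k=\Lambda_2(\kappa_k)P_k\rho_k\kappa_k^bN(\theta_k),\tag{9}$$

$$\dot R_k=P_k\rho_k\kappa_k^bS(\theta_k),\qquad \dot U_k=P_k\rho_k\kappa_k^bN(\theta_k).\tag{10}$$

The weights are *ordered* if $Z_k\in\Gamma$ and $\theta_k>1$ for all $k$, and both $\rho_k$ and $\kappa_k$ are nondecreasing in $k$.

### A.1 The weights stay ordered

**Lemma 6.** *Assume that $Z_k,Z_{k+1}\in\Gamma$, $\theta_k,\theta_{k+1}>1$, and $P_{k+1}\ge0$. Let $D=(\rho_k-\rho_{k+1})_++(\kappa_k-\kappa_{k+1})_+$. Then*

$$J_{k+1}\Phi_k\le\Phi_{k+1}+CD.\tag{11}$$

*Furthermore, $\dot\rho_k-\dot\rho_{k+1}\le CD$ if $\rho_k\ge\rho_{k+1}$, and $\dot\kappa_k-\dot\kappa_{k+1}\le CD$ if $\kappa_k\ge\kappa_{k+1}$. Here $C$ is bounded on compact sets of such weights and may depend on $L$.*

*Proof.* The function $\Phi(\kappa,h)=\kappa^bS(\kappa h)$ is increasing in $\kappa$ and concave in $h$ on $\{\kappa h\ge1\}$. By (8), $h_{k-1}\ge h_k$, and

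$$\Phi_k\le\Phi(\kappa_{k+1},h_{k-1})+CD\le\Phi_{k+1}+\kappa_{k+1}^{b+1}S'(\theta_{k+1})\frac{\rho_k\Phi_k}L+CD\le\Phi_{k+1}+(1-J_{k+1})\Phi_k+CD.$$

This is (11). Since $P_k=P_{k+1}J_{k+1}$, the claim on $\rho$ follows from (9), (11), and the Lipschitz continuity of $\Lambda_1$.

If $\kappa_k\ge\kappa_{k+1}$, then $\theta_k\ge\theta_{k+1}$. By (11) and the monotonicity of $N/S$,

$$\dot\kappa_k=\Lambda_2(\kappa_k)\rho_kP_{k+1}J_{k+1}\Phi_k\frac NS(\theta_k)\le\Lambda_2(\kappa_k)\rho_kP_{k+1}\Phi_{k+1}\frac NS(\theta_{k+1})+CD\le\dot\kappa_{k+1}+CD.\qquad\square$$

For $k\le L$, let $\gamma_k(\tau)$ be the maximal solution, for positive and negative times, of

$$\frac{dZ_j}{d\tau}=-L\frac{\partial h_k}{\partial Z_j},\qquad Z_j(0)=z^0,\qquad j\le k.$$

Thus $\gamma_L$ is the flow of $X$. Formulas (8)–(10) and Lemma 6 apply to $\gamma_k$, with the products $P_j$ stopped at layer $k$. Along $\gamma_k$, the state $h_k$ is nonincreasing, and it equals $x$ at $\tau=0$.

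Along $\gamma_{k+1}$, the velocity of the first $k$ layers is the scalar $J_{k+1}$ times the vector field that defines $\gamma_k$. By uniqueness, these layers are located at

$$\gamma_k(\tau'),\qquad \tau'=\int_0^\tau J_{k+1}.\tag{12}$$

This holds whatever the sign of $J_{k+1}$.

**Proposition 7.** *Along $\gamma_L$, for all $\tau\ge0$, one has $\theta_L>1$, and $Z_L$ moves forward in $\Gamma$. As long as $\lambda_L\le L/2$, the weights are ordered.*

*Proof.* We show by induction on $k$ that $\theta_k>1$ along $\gamma_k$ for $\tau\ge0$, so that $Z_k$ moves forward in $\Gamma$. For $k=1$, the quantity $\theta_1=\kappa_1x$ starts above $1$ and is nondecreasing while it stays there.

Assume the claim for $k$ and consider $\gamma_{k+1}$. Let $\tau_*$ be the first time at which $\theta_{k+1}=1$, or the end of the interval of existence if there is no such time. Before $\tau_*$, the layer $Z_{k+1}$ moves forward in $\Gamma$. We first prove that

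$$0\le\tau<\tau_*\ \text{ and }\ \tau'\ge0\quad\Longrightarrow\quad\rho_k\le\rho_{k+1}\ \text{ and }\ \kappa_k\le\kappa_{k+1}.\tag{13}$$

Let $\tau^-$ be the last zero of $\tau'$ in $[0,\tau]$. At that time $Z_k=z^0$, so $D=0$. On $[\tau^-,\tau]$ we have $\tau'\ge0$, and Lemma 6 applies by (12) and the induction hypothesis. It gives $\dot D\le CD$ almost everywhere. Grönwall's inequality yields (13).

Suppose now that $\theta_{k+1}(\tau_*)=1$. If $\tau'(\tau_*)\le0$, then $h_k\ge x$, so $\theta_{k+1}\ge\kappa(w^0)x>1$, which is absurd. Hence $\tau'(\tau_*)>0$ and $\Phi_k>0$. By (11), (13), and continuity, $J_{k+1}\Phi_k\le\Phi_{k+1}=0$ at $\tau_*$. Thus $J_{k+1}\le0$, and (12) shows that $\dot h_k\ge0$.

On the other hand, $\rho_{k+1}>0$ and $N(1)=1$, so $\dot\kappa_{k+1}>0$. Therefore $\dot\theta_{k+1}(\tau_*)>0$. This is impossible at a first hitting time from above, and the induction is complete.

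For the second statement, work on an interval $[0,\tau]$ where $\lambda_L\le L/2$. By (12), the first $k$ layers are at $\gamma_k(\tau_k)$, with $\tau_k=\int_0^\tau P_k$. We argue by downward induction from $k+1=L$. Suppose that $P_{k+1}>0$ and $\lambda_{k+1}\le\lambda_L$ on the interval. Then $\tau_{k+1}\ge0$, so $\theta_{k+1}>1$ and $J_{k+1}\ge1/2$. Hence $P_k>0$ and $\tau_k\ge0$. By (13), layers $k$ and $k+1$ are ordered, and in particular $\lambda_k\le\lambda_L$. $\square$

### A.2 The last layer moves ahead

In the rest of Section A, the symbols $\rho,\kappa,\lambda,\theta,R,U$ without an index refer to the last layer. **All constants are now independent of $L$**, and $\asymp$ denotes equality up to such positive constants.

The only obstacle to blow-up is that $\theta$ might stay close to $1$, since the outer weights then stop growing. To exclude this, we compare the last layer with one located about $L/\lambda$ layers earlier.

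**Lemma 8.** *Fix $c_1\in(0,1]$. There exist $c_0,C>0$ such that the following holds for every small enough $\delta>0$, with some constant $C_\delta$. Assume that the weights are ordered and that $\lambda\le L/2$. Let $M$ be an integer with $c_1\le M\lambda/L\le1$, and let $j=\max(1,L-M)$. Then:*

*(i) If $\theta\le1+\delta$, then $U-U_j\le C\delta U$.*

*(ii) If $\theta>1+\delta$, then $\dot U\le C_\delta\dot R$.*

*(iii) In both cases, $\dot U_j\le(1-c_0)\dot U+C_\delta\dot R$.*

*Proof.* By (8), $e^{-2\lambda/L}\le J_k\le1$. Hence $e^{-2}\le P_k\le1$ for $k\ge j$. Inequality (11) with $D=0$ shows that $\dot R_k=P_k\rho_k\Phi_k$ is nondecreasing in $k$. Therefore

$$h_{j-1}-h_{L-1}=\frac1L\sum_{k=j}^{L-1}\frac{\dot R_k}{P_k}\le\frac{e^2M}L\dot R=\frac{e^2M\lambda}L\,\frac{S(\theta)}\kappa\le\frac{e^2(\theta-1)}\kappa,$$

so that

$$\kappa h_{j-1}\le1+9(\theta-1).\tag{14}$$

*Case $\theta\le1+\delta$.* Take $\delta$ small enough that $1+9\delta<\kappa(w^0)x$. Then (14) excludes $j=1$, so $j=L-M$. Since $\kappa_jh_{j-1}>1$ and $\theta_k\le\kappa h_{j-1}$ for $k\ge j$, inequality (14) also gives

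$$\kappa/\kappa_j\le1+9\delta,\qquad 1<\theta_k\le1+9\delta\quad(j\le k\le L).$$

The monotonicity of $\kappa/\|w\|^\beta$ gives $(U/U_j)^{\beta/2}\le\kappa/\kappa_j$, which proves (i).

For small $\delta$, we have $S'(\theta_k)\ge1/2$ for $k\ge j$, and $N(\theta_j)\le(1+C\delta)N(\theta)$. Let $u=\lambda_j/\lambda\in[0,1]$. Then $P_j\le\exp(-M\lambda_j/(2L))\le e^{-c_1u/2}$, and (10) gives

$$\frac{\dot U_j}{\dot U}=P_j\,u\,\frac\kappa{\kappa_j}\,\frac{N(\theta_j)}{N(\theta)}\le(1+C\delta)\,ue^{-c_1u/2}\le(1+C\delta)e^{-c_1/2}.$$

For small $\delta$, this proves (iii) with $c_0=(1-e^{-c_1/2})/2$.

*Case $\theta>1+\delta$.* For every $k\ge j$, (7) and (10) give

$$\dot U_k\le(b+1)\dot R_k+\rho_k\kappa_k^b\le\Big(b+1+\frac1{S(1+\delta)}\Big)\dot R.$$

Taking $k=L$ proves (ii), and taking $k=j$ proves (iii). $\square$

### A.3 A lifetime bound uniform in the depth

**Proposition 9.** *Assume that $\nu>1$, and let $G=R+U$. Let $\tau_{\max}^L$ be the forward lifetime of $\gamma_L$. There exists $C>0$ such that, for all $L$ and all $\tau\in[0,\tau_{\max}^L)$,*

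$$\tau^L_{\max}-\tau\le C\,G(\tau)^{1-\nu}.$$

*Proof.* By Proposition 7, the quantities $\rho,\kappa,\lambda,R,U$ are nondecreasing.

**Step 1: leaving the initialization.** While all weights are within a small distance $\eta$ of $z^0$, their velocities are bounded. Since $f(x,z^0)=0$, the discrete Grönwall inequality also gives $|h_k-x|\le C\eta$. Thus, on some interval $[0,\tau_0]$ independent of $L$, we have $R\asymp U\asymp1$ and $\theta\ge(1+\kappa(w^0)x)/2$. By (9), $\rho(\tau_0)\ge c>0$. Homogeneity and the monotonicity of $\rho/\|a\|^\alpha$ and $\kappa/\|w\|^\beta$ now give

$$\rho\asymp R^{\alpha/2},\qquad\kappa\asymp U^{\beta/2}\qquad(\tau\ge\tau_0).\tag{15}$$

**Step 2: $R\ge cU$ as long as $\lambda\le L/2$.** Suppose that $R/U$ first reaches a small value $\varepsilon$ at a time $\tau_2$ with $\lambda(\tau_2)\le L/2$. Since $U(\tau_2)\ge1/\varepsilon$, there exists $\tau_1\in[\tau_0,\tau_2)$ with $U(\tau_1)=U(\tau_2)/4$. By the choice of $\tau_2$,

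$$R(\tau_1)\ge\varepsilon U(\tau_1)=R(\tau_2)/4.$$

By (15), $\lambda$ therefore varies by a bounded factor on $[\tau_1,\tau_2]$. Lemma 8 applies throughout this interval with the fixed integer $M=\lfloor L/\lambda(\tau_2)\rfloor$ and a constant $c_1$ independent of $\varepsilon$.

Fix a small $\delta$ with $C\delta<c_0/8$, and take $\varepsilon$ with $C_\delta\varepsilon<c_0/8$. There exists $\tau_3\le\tau_2$ such that $U(\tau_3)\ge U(\tau_2)/2$ and $\theta(\tau_3)\le1+\delta$. Indeed, otherwise (ii) would give $U(\tau_2)/2\le C_\delta R(\tau_2)=C_\delta\varepsilon U(\tau_2)$.

Integrating (iii) over $[\tau_1,\tau_3]$ and using $U_j(\tau_1)\le U(\tau_1)$, we obtain

$$U(\tau_3)-U_j(\tau_3)\ge c_0\big(U(\tau_3)-U(\tau_1)\big)-C_\delta R(\tau_2)\ge\Big(\frac{c_0}4-C_\delta\varepsilon\Big)U(\tau_2).$$

By (i), the left-hand side is at most $C\delta U(\tau_2)$. This is a contradiction.

**Step 3: $R\ge cU$ afterwards.** Suppose that $\lambda$ reaches $L/2$, and let $\bar\kappa$ be the value of $\kappa$ at that time. Once $\kappa\ge2\bar\kappa/S'(2)$, we have $\lambda\ge L/S'(2)$. From then on, $\theta\le2$ implies $J_L\le0$. By (12), it then implies $\dot h_{L-1}\ge0$, hence

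$$\dot\theta/\theta\ge\dot\kappa/\kappa>0.$$

Since $\theta>1$, it follows that $\theta\ge2$ at all times where $\kappa\ge4\bar\kappa/S'(2)$.

While $\kappa$ goes from $\bar\kappa$ to $4\bar\kappa/S'(2)$, the quantity $U$ grows by a bounded factor, because $U^{\beta/2}/\kappa$ is nonincreasing. Afterwards, $\dot U\le(N/S)(2)\,\dot R$. Together with Step 2, this gives $U\le CR$ for all $\tau\ge0$.

**Step 4: conclusion.** We have shown that $R\asymp G$. If $b>0$, then $\dot U\ge b\dot R$ by (7), so $U\asymp G$ as well. By (7), (10), and (15),

$$\dot G=\rho\kappa^b\,(S+N)(\theta)\ge cR^{\alpha/2}U^{b\beta/2}\ge cG^\nu\qquad(\tau\ge\tau_0).\tag{16}$$

Integrating (16) proves the claim for $\tau\ge\tau_0$. It extends to $[0,\tau_0]$, where $G\asymp1$. $\square$

### A.4 Training through the singularity

**Theorem 10.** *For a focusing block with $\nu>1$ and a label $y<0$, one has $T^*<\infty$, and statements (i)–(iv) of Theorem 4 hold.*

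*Proof.* Along (3), the residual satisfies

$$\frac d{dt}(h_L-y)=-2L\|\nabla_Zh_L\|^2(h_L-y).$$

It is therefore positive and nonincreasing. The weights at time $t$ are $\gamma_L(\tau(t))$, where $d\tau/dt=2\sqrt{\ell^L(t)}$. Write $G^L(t)$ for the corresponding value of $G$. Proposition 9 gives, for $t'<t$,

$$2(t-t')\sqrt{\ell^L(t)}\le\tau(t)-\tau(t')\le C\,G^L(t')^{1-\nu}.\tag{17}$$

Let $t<T^*$. For large $L$, we have $\lambda\le L/2$ on $[0,t]$, so the weights are ordered. By (8),

$$\kappa h_L\ge\theta-\frac{\theta-1}2>0.\tag{18}$$

Hence $\ell^L(t)>y^2$, and (17) with $t'=0$ gives $t\le C/|y|$. This proves that $T^*<\infty$.

The ordering also shows that $\|\mathcal Z(s,t)\|$ is nondecreasing in $s$. Since $\|\mathcal Z(1,t)\|$ is nondecreasing in $t$, Proposition 1 completes the proof of (i).

Let $t>T^*$. In (17), let $L\to\infty$ and then $t'\uparrow T^*$. The right-hand side tends to zero by (i), which proves (ii). Thus $h_L(t)\to y$, whereas $h_{L-1}(t)>0$ by Proposition 7. This proves (iii).

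Finally, (4) shows that $\mathcal Z(\cdot,t)$ is Cauchy in $L^2$ as $t\uparrow T^*$. For $t>T^*$ and small $\varepsilon>0$, apply (4) on $[T^*-\varepsilon,T^*+\varepsilon]$ and on $[T^*+\varepsilon,t]$ to get

$$\|\mathcal Z^L(\cdot,t)-\mathcal Z^L(\cdot,T^*-\varepsilon)\|_{L^2}\le C\sqrt\varepsilon+C\sqrt{t\,\ell^L(T^*+\varepsilon)}.$$

Letting $L\to\infty$ and then $\varepsilon\to0$ proves (iv). $\square$

## B Proofs of the results of the main text

### B.1 Proof of Proposition 1

Suppose that $t\le T$ and $\max_k\|Z_k\|\le M$. By (4), $A$ and $B$ are bounded. The discrete Grönwall inequality then bounds the hidden states and the gradients of the loss with respect to them. All velocities in (3) are thus at most some $C(M,T)\ge1$ independent of $L$. This gives $T^*>0$.

For $T<T^*$, the same bound shows that (3) coincides on $[0,T]$, for all $L$, with the flow whose velocities are projected onto a large fixed ball. The theorem recalled in Section 3 gives the ODE limit.

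Suppose that $T^*<\infty$ and that $\|\mathcal Z\|\le M$ on $[0,1]\times[0,T^*)$. Let $C=C(M+2,T^*+1)$, and choose $t'\in[0,T^*)$ with $t'+1/C>T^*$. For large $L$, the weights are bounded by $M+1$ on $[0,t']$, hence by $M+2$ on $[0,t'+1/C]$. The finitely many remaining depths have bounded weights by (4). This contradicts the definition of $T^*$. $\square$

### B.2 Proof of Theorem 2

Fix $T>0$. By (4), on $[0,T]$, the matrices $A,B$ and the average $\frac1L\sum_k(1+\|Z_k\|)^2$ are bounded independently of $L$. So is the product $\prod_k\big(1+\frac CL(1+\|Z_k\|)^2\big)$. This product controls the hidden states and the gradients of the loss with respect to them. The bound on $\partial_2f$ then gives $\|dZ_k/dt\|\le C_T(1+\|Z_k\|)$. Grönwall's inequality shows that $T^*\ge T$. $\square$

### B.3 Proof of Theorem 4

Let $\Delta=(\xi_1-\xi_2)/2$ and $\zeta=\Delta\omega_\xi>0$. Then

$$\mathrm{Att}_\xi(\omega_\xi\theta)=\Delta\big(\tanh(\zeta\theta)-\tanh\zeta\big).$$

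The block (5) therefore has the form of Definition 2, with $a=(g,O,V)$, $w=(Q,K)$, $b=0$, and

$$\rho=-\frac{\Delta\zeta}{\cosh^2\zeta}\,g\langle O,V\rangle,\qquad\kappa=\frac{\langle Q,K\rangle}{\omega_\xi},\qquad S(\theta)=\frac{\cosh^2\zeta}\zeta\big(\tanh(\zeta\theta)-\tanh\zeta\big).$$

Properties 1 and 2 follow from (6). The function $S$ is increasing and concave on $[1,\infty)$, and

$$\frac{\theta S'(\theta)}{S(\theta)}=\frac{2\zeta\theta}{\sinh(2\zeta\theta)}\cdot\frac{\tanh(\zeta\theta)}{\tanh(\zeta\theta)-\tanh\zeta}$$

is a product of positive decreasing functions. The block is thus focusing, with $\alpha=3$, $\beta=2$, and $\nu=3/2$. Theorem 10 applies.

It remains to prove the rate. Here $S+N$ is bounded, so (16) has a matching upper bound. Before $T^*$ and for large $L$, the residual lies in $[|y|,x-y]$. Hence $dG^L/dt\asymp(G^L)^{3/2}$ once $G^L$ is large. Integrating and letting $L\to\infty$, the limit $G$ satisfies

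$$G(t)^{-1/2}-G(t')^{-1/2}\asymp t'-t$$

for $t<t'<T^*$ close to $T^*$. Letting $t'\uparrow T^*$ gives $\|\mathcal Z(1,t)\|\asymp G(t)^{1/2}\asymp(T^*-t)^{-1}$. $\square$

### B.4 Proof of Theorem 3

With several samples, the flow reads

$$\frac{dZ}{dt}=\sum_{i=1}^np_iX_i,\qquad p_i=\frac2nB_1\big(F^L(\mathbf x_i)-y_i\big),$$

where $X_i$ is the vector field of Section A for the embedded input $A(t)\mathbf x_i$. Choose a compact neighborhood $\mathcal N$ of $(A(0),B(0))$ on which:

- all embedded samples are admissible, and the cutoff equals one near them;
- $p_i\asymp1$ whenever $0<h_{L,i}\le h_{0,i}$.

By Section B.3, the functions $\rho$ and $\kappa$ of all these embedded samples are multiples of $-g\langle O,V\rangle$ and $\langle Q,K\rangle$, with factors in a compact subset of $(0,\infty)$. They share the same $\Gamma$, $R_k$, and $U_k$. Lemmas 6 and 8 concern a fixed set of weights, so they apply to each $X_i$ at each time, with constants uniform over $\mathcal N$.

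Let $T>0$. By (4), there is $\mu_0(T)>0$ such that $(A,B)$ stays in $\mathcal N$ on $[0,T]$ whenever $\mu\le\mu_0(T)$. Take such a $\mu$ and suppose that $T^*>T$. We show that $T\le C_*$, with $C_*$ independent of $T$ and $\mu$. Choosing $T>C_*$ then proves the theorem.

**The weights are ordered for every sample.** Take $L$ so large that $|\lambda_{k,i}|\le L/2$ and $J_{k,i}\ge1/2$ on $[0,T]$. Suppose that there is a first time $t_1\le T$ at which some $\theta_{k,i}$ equals $1$ or some $p_i$ vanishes. Before $t_1$, all layers move forward in $\Gamma$.

Define $D$ with the common functions $-g\langle O,V\rangle$ and $\langle Q,K\rangle$. Summing the inequalities of Lemma 6 with the coefficients $p_i>0$ gives $dD/dt\le CD$ almost everywhere on compact subsets of $[0,t_1)$. Hence $D=0$ for every pair of consecutive layers.

At time $t_1$, admissibility gives $\Phi_{1,i}>0$. By (11) and continuity, $\Phi_{k+1,i}\ge\Phi_{k,i}/2$. Thus all $\theta_{k,i}$ exceed $1$. Then (8) and (18) give $0<h_{L,i}\le h_{0,i}$, so $p_i\asymp1$. This contradicts the definition of $t_1$. The weights are therefore ordered on $[0,T]$, and $p_i\asymp1$ there.

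**The time $T$ is bounded.** We apply Steps 1, 2, and 4 of Proposition 9 with $d/dt$ in place of the dot. Step 1 is unchanged because $p_i\asymp1$.

In Step 2, the rates $\lambda_{L,i}$ are comparable across the samples and over $[\tau_1,\tau_2]$. We define $M$ using their supremum. Inequality (iii) of Lemma 8 holds for each $X_i$, hence for $\sum_ip_iX_i$. At any given time, either all $\theta_{L,i}$ exceed $1+\delta$ and (ii) holds for the sum, or one of them does not and (i) holds. These are the only facts used in Step 2, so $R\ge cU$.

Summing (16) over the samples gives $dG/dt\ge cG^{3/2}$ on $[\tau_0,T]$. Therefore $T\le C_*$. $\square$

### B.5 Proof of Theorem 5

Each block is focusing with $S(\theta)=\theta-1$ and the following data.

| Block | $\rho$ | $\kappa$ | $b$ | $\nu$ |
|---|---|---|---|---|
| (a) | $-\xi w_2w_3$ | $(\lvert w_1\rvert/\xi)^{1/2}$ | $1$ | $5/4$ |
| (b) | $-w_2w_3w_4$ | $w_1$ | $0$ | $3/2$ |
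| (c) | $a$ | $\lvert w\rvert^\varepsilon$ | $1+1/\varepsilon$ | $1+\varepsilon/2$ |

Properties 1–3 of Definition 2 are immediate. For property 4, note that along the orbits the absolute value of each scalar weight is nondecreasing. The strict inequalities imposed at initialization therefore hold in a neighborhood of $\Gamma$. For $\kappa h\ge1$, the three blocks then reduce respectively to

$$w_3w_2\big(w_1h-\sqrt{w_1\xi}\big),\qquad w_4w_3w_2(w_1h-1),\qquad -a\,w^{1+\varepsilon}(w^\varepsilon h-1).$$

Each of these equals $-\rho\kappa^b(\kappa h-1)$. Since $\nu>1$ in all three cases, Theorem 10 concludes the proof. $\square$
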